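# On the Lifetime of the Local Minimizers of the CEL0 Relaxation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A strict local minimizer of the CEL0 functional remains one over an interval of regularization parameters. We call the ratio of the endpoints its lifetime. We consider Gaussian $M\times N$ matrices with $M/N\to\delta\in(0,1)$, Gaussian noise, and supports of size $k$ with $k/M$ bounded away from $0$ and $1$. We identify a critical lifetime, equal to $(1-k/M)^{-2}$ for centered entries. Suppose that a procedure which is stable under small perturbations of the data returns a minimizer that exceeds this value by a fixed factor. Then, for any signal and outside an event of vanishing probability, this minimizer is the unique best $k$-sparse fit and is close to the signal. The constant is sharp: on pure noise, a stable polynomial-time procedure finds non-optimal minimizers with any fixed fraction, smaller than one, of the critical lifetime.**

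## I. Introduction

Consider data $y\in\mathbb R^M$ and a matrix $A\in\mathbb R^{M\times N}$, $M<N$, with columns $a_1,\dots,a_N$. A sparse explanation of $y$ can be sought by minimizing

$$F_0(x)=\tfrac12\|Ax-y\|^2+\lambda\|x\|_0,$$

or by solving the best subset problem

$$\min\{\|Ax-y\| : \|x\|_0\le k\}.\tag{1}$$

Both problems are NP-hard. The CEL0 functional [10],

$$\tilde F(x)=\tfrac12\|Ax-y\|^2+\sum_{i=1}^N\Big(\lambda-\tfrac12\big(\sqrt{2\lambda}-\|a_i\||x_i|\big)_+^2\Big),$$

is continuous, keeps the global minimizers of $F_0$, and discards some of the local ones. Soubies, Blanc-Féraud and Aubert determined which strict minimizers survive. For $\omega\subset\{1,\dots,N\}$ such that $A_\omega$ has full column rank, let $x^\omega$ be the least-squares fit supported on $\omega$, and let $r^\omega=y-Ax^\omega$. Their result can be put as follows.

**Theorem 1** (Survival interval [11, Theorem 3])**.** *The functional $\tilde F$ has a strict local minimizer with support $\omega$ if and only if $A_\omega$ has full column rank and $\lambda_-(\omega)<\lambda<\lambda_+(\omega)$, where*

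$$\lambda_-(\omega)=\max_{j\notin\omega}\frac{\langle a_j,r^\omega\rangle^2}{2\|a_j\|^2},\qquad \lambda_+(\omega)=\min_{i\in\omega}\frac{\|a_i\|^2(x_i^\omega)^2}{2}.$$

*This minimizer is $x^\omega$.*

We call $L(\omega)=\lambda_+(\omega)/\lambda_-(\omega)\in[0,\infty]$ the *lifetime* of $\omega$, with the convention $0/0=0$. The experiments of [11] show that many non-global minimizers survive, in numbers that depend on $\lambda$ and on the law of $A$. This leaves two questions. Which survivors can an algorithm reach? And can one tell, from the minimizer that it returns, whether it has found the right one? We address both through the lifetime.

Survival intervals are used in [5] to compute regularization paths. Sufficient conditions for global optimality are given in [2], [3] in terms of restricted isometry or restricted convexity constants. For unit-norm columns, the condition of [2, Corollary 2.3] for optimality in (1) reads $L(\omega)>(2\beta_{2k}^2-1)^{-2}$, where $\beta_{2k}$ is the smallest singular value among the submatrices with $2k$ columns. It applies however $\omega$ was found. But it involves a combinatorial quantity, and it needs $\beta_{2k}^2>1/2$, which fails for large Gaussian matrices once $k/M>0.043$.

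The closest work in method concerns spin glasses. Following a conjecture of [1], Huang and Sellke [9] proved that low-degree algorithms cannot find local optima of the Sherrington–Kirkpatrick model that have a fixed positive gap. We borrow their chain of correlated instances, their correlation inequality, and their idea of an obstruction conditional on the current output. Our setting differs in three ways. A signal is present, a positive gap is reachable, and the effective interaction between coordinates depends on the chosen support, which can give it outlying eigenvalues.

We work with the following model.

**Assumption 1.** *As $N\to\infty$, $M/N\to\delta\in(0,1)$. The matrix $Z=[z_1,\dots,z_N,g]$ has independent $\mathcal N(0,1/M)$ entries, and*

$$a_j=m+z_j,\qquad y=Ax^*+\sigma g.$$

*The mean $m\in\mathbb R^M$, the signal $x^*\in\mathbb R^N$ and the noise level $\sigma\ge0$ are deterministic and depend arbitrarily on $N$.*

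Fix $\rho_0\in(0,1/2)$ and let $\Omega=\{\omega:\rho_0M\le\#\omega\le(1-\rho_0)M\}$. A *procedure* is a sequence of measurable maps which, given $(A,y)$ and an independent random seed, either return some $\hat\omega\in\Omega$ or abstain. With $G$ an independent copy of $Z$, put

$$Z^t=e^{-t}Z+\sqrt{1-e^{-2t}}\,G.\tag{2}$$

Let $\hat\omega^t$ be the output, for the same seed, on the data built from $Z^t$. The distance between two supports is the size of their symmetric difference.

**Definition 1.** *A procedure is* stable *if there is a sequence $t_N\to0$ with $Nt_N\to\infty$ such that, for every $\eta>0$,*

$$\mathbb P\big(\text{neither run abstains and }\#(\hat\omega\triangle\hat\omega^{t_N})>\eta N\big)\to0.$$

Here is the main source of examples. Suppose that every returned fit has nonzero entries of magnitude at least $\tau_N>0$ and lies within $o(\tau_N\sqrt N)$ of some estimator $X(A,y)$. Each index on which two supports differ contributes at least $\tau_N^2$ to the squared distance between the fits. Stability therefore follows from $\|X-X^{t_N}\|=o_P(\tau_N\sqrt N)$. This holds, for a suitable $t_N$, in two standard cases:

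- $X$ is a polynomial of degree $d=o(N)$ with $\mathbb E\|X\|^2=O(\tau_N^2N)$. Indeed, the Hermite expansion gives $\mathbb E\|X-X^t\|^2\le2dt\,\mathbb E\|X\|^2$ [6].
- On a set of probability tending to one, $X$ is $o(\tau_NN)$-Lipschitz in $Z$ for the operator norm. This accommodates first-order schemes whose sensitivity starts at $O(\tau_N\sqrt N)$ and grows by a bounded factor per iteration, up to a small multiple of $\log N$ iterations.

We do not claim that every polynomial-time algorithm is stable.

## II. The Long-Lived Minimizers of $\tilde F$

Define the *critical lifetime*

$$L_c(k)=\left(\frac{1+\|m\|^2}{1-k/M}\right)^2.$$

**Theorem 2** (Lifetime certifies optimality)**.** *Let Assumption 1 hold, let the procedure be stable, and fix $\gamma,\varepsilon>0$. With probability tending to one, the following implication is true. If the procedure returns $\hat\omega\in\Omega$, of size $k$, with $L(\hat\omega)\ge(1+\gamma)L_c(k)$, then*

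1) *$x^{\hat\omega}$ is the unique global solution of (1);*
2) *$\|x^{\hat\omega}-x^*\|+\sigma\le\varepsilon\|x^{\hat\omega}\|$.*

In other words, the local test of Theorem 1, passed at two sufficiently distant values of $\lambda$, becomes a global certificate that stable procedures cannot fool. It costs one least-squares solve and one multiplication by $A^T$. The optimality that it certifies is for the cardinality $k$, not for $F_0$ over all cardinalities.

The test can be passed. If $x^*$ has support $\omega^*\in\Omega$ and $\sigma\sqrt{(\log N)/N}=o(\min_{i\in\omega^*}|x^*_i|)$, then Lemma 6 and a Gaussian tail bound give $L(\omega^*)/L_c(\#\omega^*)\to\infty$ in probability. On the other hand, conclusion 2 fails for small $\varepsilon$ when the signal-to-noise ratio is bounded. This gives the following obstruction.

**Corollary 3.** *Under Assumption 1, suppose that $\sigma>0$ and $\|x^*\|=O(\sigma)$. For every $\gamma>0$, the probability that a stable procedure returns $\hat\omega\in\Omega$ with $L(\hat\omega)\ge(1+\gamma)L_c(\#\hat\omega)$ tends to zero.*

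## III. Sharpness of the Critical Lifetime

We now take $y$ independent of $A$.

**Theorem 4** (Shorter lifetimes are reachable)**.** *Under Assumption 1, let $x^*=0$, $\sigma>0$ and $k/M\to\rho\in(\rho_0,1-\rho_0)$. For every $\gamma\in(0,1)$, there is a stable randomized procedure, using polynomially many arithmetic operations, with the following property. With probability tending to one, it returns a support $\hat\omega$ of size $k$ such that $L(\hat\omega)\ge(1-\gamma)L_c(k)$ and $x^{\hat\omega}$ does not solve (1).*

The procedure has a parameter that tends to zero slowly with $N$, at a rate that we do not make explicit. The next result shows that the threshold cannot be read from average counts of minimizers.

**Proposition 5.** *In the setting of Theorem 4, let $m=0$. There are $\gamma,c>0$ such that, for large $N$, the expected number of supports of size $k$ with lifetime at least $(1+\gamma)L_c(k)$ exceeds $e^{cN}$.*

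Two comments are in order.

- A common component in the columns multiplies the reachable lifetime by $(1+\|m\|^2)^2$. Gaussian entries with the mean and variance of the uniform law on $[0,1]$ correspond, after scaling, to $\|m\|^2=3$, hence to a factor $16$. This is a quantitative counterpart of the contrast between Normal and Uniform matrices reported in [11]. Uniform entries themselves are not covered.
- Proposition 5 suggests that stability cannot be dropped from Theorem 2. It concerns an expectation, however. We do not prove that these supports exist with high probability.

## IV. Least-Squares Fits on Neighbouring Supports

The positive constants $C,c,\kappa$ depend only on $\delta$ and $\rho_0$. An event is *overwhelming* if its complement has probability at most $e^{-c'N}$ for large $N$, where $c'>0$ may also depend on the other fixed parameters.

Let $\Omega'$ be defined as $\Omega$, with $\rho_0/2$ in place of $\rho_0$. We write $A_J^+$ for the pseudo-inverse of $A_J$ and $P_J^\perp$ for the projector onto the orthogonal complement of its range. For $\omega\in\Omega'$, set

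$$\theta_\omega=1-\frac{\#\omega}M,\qquad v^\omega=A^Tr^\omega,\qquad u^\omega=x^\omega+\frac{v^\omega}{\theta_\omega},$$

$$\alpha_\omega=\max_{j\notin\omega}|u_j^\omega|,\qquad\beta_\omega=\min_{i\in\omega}|u_i^\omega|.$$

The vector $v^\omega$ vanishes on $\omega$. Since $\|a_j\|^2=(1+o_P(1))(1+\|m\|^2)$ uniformly in $j$, we have, uniformly in $\omega$,

$$L(\omega)/L_c(\#\omega)=(1+o_P(1))(\beta_\omega/\alpha_\omega)^2.\tag{3}$$

We use three standard facts about an $n\times l$ standard Gaussian matrix, $n\ge l$.

- (G1) Its singular values are within $\sqrt l+s$ of $\sqrt n$, except with probability at most $2e^{-s^2/2}$ [4].
- (G2) If $n-l\ge4$ and $s\le1$, its least singular value is below $s(n-l+1)/(e\sqrt n)$ with probability at most $s^{n-l}$ [7, Proposition 10.4].
- (G3) A function of it that is $1$-Lipschitz for the Frobenius norm exceeds its median by $s$ with probability at most $e^{-s^2/2}$.

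**Lemma 6.** *There is an overwhelming event $\mathcal E$ on which $\|Z\|\le C$ and*

$$\|A^Tw\|\ge\kappa\|w\|,\qquad\|Ah\|\ge\kappa\|h\|,\qquad\|y-Ah\|\ge\kappa(\|h-x^*\|+\sigma)\tag{4}$$

*for all $w$ and all $h$ with $\|h\|_0\le(1-\rho_0/2)M$. On $\mathcal E$, every $J\in\Omega'$ satisfies*

$$\|P_J^\perp m\|\le \frac C{\sqrt N},\qquad\|P_J^\perp A\|+\|A_J^+A\|\le C,\qquad\|A^Tw\|\le C(\|w\|+\|A_J^Tw\|).\tag{5}$$

*Proof.* The bound on $\|Z\|$ is (G1). So is the first bound of (4), after projecting $A^Tw$ orthogonally to the all-ones vector.

For the other two, project $\mathbb R^M$ onto a hyperplane orthogonal to $m$. For $h$ supported on a given set $J$, the vectors $(h,0)$ and $(x^*-h,\sigma)$ lie in a fixed subspace of dimension at most $\#J+1$. By (G2), for small $\kappa$, the projected matrix $Z$ has least singular value at least $2\kappa$ on this subspace, except with probability $4^{-N}$. Take a union bound over $J$.

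Finally, $m=(A_J-Z_J)\mathbf 1/\#J$, so $\|P_J^\perp m\|+\|A_J^+m\|\le C/\sqrt N$. This gives the first two bounds of (5). The third follows from $A=P_J^\perp A+A_JA_J^+A$. ∎

**Lemma 7** (Comparison)**.** *Let $(A,y)$ and $(A',y')$ be two instances in $\mathcal E$, and let $\Delta=A'-A$. Let $x,r,v,u$ be associated with $(A,y,\omega)$ and $x',r',v'$ with $(A',y',\omega')$, where $\omega,\omega'\in\Omega'$. Then*

$$\|x'-x\|+\|r'-r\|+\|v'-v\|\le C\big(\|u_{\omega\triangle\omega'}\|+\|y'-y-\Delta x\|+\|\Delta^Tr\|\big).$$

*Proof.* Call $B$ the sum in parentheses, and let $p=y'-y-\Delta x$. Then

$$y'-A'x_{\omega\cap\omega'}=r+p+A'x_{\omega\setminus\omega'},\qquad\|A_{\omega'}'^Tr\|\le\|v_{\omega'\setminus\omega}\|+\|\Delta^Tr\|\le B.$$

Apply to the identity the pseudo-inverse of $A'_{\omega'}$, and then its residual projector. By (4) and (5), this gives $\|x'-x\|+\|r'-r\|\le CB$. Moreover, $v'-v=A'^T(r'-r)+\Delta^Tr$, which is bounded by the last inequality of (5). ∎

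For disjoint sets $J,E$, let $H(J,E)=A_E^TP_J^\perp A_E$. This matrix decreases when $J$ grows, and

$$\|Ah\|^2\ge h_E^TH(J,E)h_E\quad\text{for $h$ supported on }J\cup E.\tag{6}$$

On $\mathcal E$, its eigenvalues lie in $[\kappa^2,C]$ when $J,J\cup E\in\Omega'$. For a fixed $J$ and a small $E$, it is close to $\theta_JI$. A support chosen from the data may destroy this property, but only for a bounded number of disjoint sets $E$.

**Lemma 8.** *For every small $\zeta>0$, there are $\eta_\zeta,c_\zeta>0$ and an integer $K\ge1$ with the following properties for large $N$.*

1) *Let $J\in\Omega'$ and $D$ be disjoint, with $\#D\le\eta_\zeta N$. Conditionally on the columns of $Z$ outside $D$, the event $\mathcal E\cap\{\|H(J,D)-\theta_JI\|>\zeta\}$ has probability at most $e^{-c_\zeta N}$.*
2) *The following event is overwhelming. For every $\omega\in\Omega$ and every family of disjoint sets whose union $D$ has size at most $\eta_\zeta N$, all but at most $K$ members $E$ of the family are* regular*, meaning that*
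$$\|H(J,E)-\theta_\omega I\|\le\zeta\quad\text{whenever }\omega\setminus D\subset J\subset(\omega\cup D)\setminus E.$$

*Proof.* By (5), $\|P_J^\perp(A_D-Z_D)\|\le C\sqrt{\eta_\zeta}$. Given the other columns, $B=P_J^\perp Z_D$ is, in a suitable basis, an $(M-\#J)\times\#D$ Gaussian matrix with entries of variance $1/M$. Part 1 follows from (G1).

For part 2, let $\zeta'$ be a small multiple of $\zeta$. Denote by $s_i(B)$ the singular values, and put

$$f(B)^2=\sum_i\big(|s_i(B)-\sqrt{\theta_J}|-\zeta'\big)_+^2.$$

The vector of singular values is $1$-Lipschitz for the Frobenius norm, hence so is $f$. For small $\eta_\zeta$, its median is zero by (G1). By (G3) and a union bound over at most $3^N$ pairs $(J,D)$, it is overwhelming that $f\le C$ for all of them.

Consequently, $H=H(\omega\setminus D,D)$ has at most $C\zeta'^{-2}$ eigenvalues farther than $C\zeta'$ from $\theta_\omega$. If $\Pi$ is the projector onto the corresponding eigenvectors, then

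$$H\preceq(\theta_\omega+C\zeta')I+C\Pi,\qquad H^{-1}\preceq(\theta_\omega^{-1}+C\zeta')I+C\Pi.$$

The traces of the blocks $\Pi_{EE}$ sum to at most $C\zeta'^{-2}$. Thus all but $C\zeta'^{-3}$ members have $\|\Pi_{EE}\|\le\zeta'$. For such a member,

$$H(\omega\setminus D,E)=H_{EE}\preceq(\theta_\omega+C\zeta')I,$$

$$H((\omega\cup D)\setminus E,E)=\big((H^{-1})_{EE}\big)^{-1}\succeq(\theta_\omega-C\zeta')I.$$

Monotonicity in $J$ completes the proof. ∎

**Lemma 9** (Choice of a scale)**.** *Let $0<\eta\le\eta_\zeta/4$ and $\eta_-=(\zeta^3/4)^K\eta$. Work on $\mathcal E$ and on the event of Lemma 8(2). Consider a sequence of supports that starts at $\omega\in\Omega$, moves by at most $\eta_-N$ at each step, and reaches distance $\eta N$ from $\omega$. By that time it has visited some $\omega'$ with the following properties. The set $D=\omega\triangle\omega'$ has size $d\in[\eta_-N,2\eta N]$, and there is $E\subset D$ with $\#(D\setminus E)\le\zeta^3d$ such that*

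$$\|Ah\|^2\ge(\theta_\omega-2\zeta)\|h_E\|^2+\zeta\kappa^2\|h\|^2\quad\text{for all $h$ supported on }\omega\cup\omega'.\tag{7}$$

*Proof.* For $0\le i\le K$, let $\eta_i=(\zeta^3/4)^{K-i}\eta$. Let $D_i$ be the symmetric difference with $\omega$ at the first time its size reaches $\eta_iN$. Then $\#D_i\le2\eta_iN$, so $\sum_{l<i}\#D_l\le\zeta^3\#D_i$.

One of the $K+1$ disjoint sets $E_i=D_i\setminus\bigcup_{l<i}D_l$ is regular. For this one, (6) gives $\|Ah\|^2\ge(\theta_\omega-\zeta)\|h_{E_i}\|^2$. Combine this with $\|Ah\|^2\ge\kappa^2\|h\|^2$, using the weights $1-\zeta$ and $\zeta$. ∎

## V. Proof of Theorem 2

By (3), after decreasing $\gamma$, it suffices to consider outputs $\omega$ such that

$$\beta_\omega>0,\qquad\beta_\omega\ge(1+\gamma)^2\alpha_\omega.\tag{8}$$

We drop the index $\omega$ when no confusion is possible. We distinguish two cases according to a small constant $\varepsilon_1>0$.

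### A. Small residual: $\|r\|\le\varepsilon_1\beta\sqrt N$

This case does not use stability. By (4),

$$\|x-x^*\|+\sigma\le C\varepsilon_1\beta\sqrt N\le C\varepsilon_1\|x\|,$$

which is conclusion 2 when $\varepsilon_1$ is small.

Let $x'$ be supported on a set $\omega'$ of size $k$, with $\|y-Ax'\|\le\|r\|$. Then also $\|x'-x^*\|\le C\varepsilon_1\beta\sqrt N$. Hence $D=\omega\triangle\omega'$ has size at most $C\varepsilon_1^2N$. Likewise, $J=\omega\cap\omega'$ is within distance $C\varepsilon_1^2N$ of $\{i:|x_i^*|\ge\beta/2\}$.

There are at most $N+1$ such level sets. So $(J,D)$ belongs to a deterministic family whose exponential growth rate tends to zero with $\varepsilon_1$. Fix $\zeta$ small in terms of $\gamma$, and then $\varepsilon_1$ small. By Lemma 8(1), it is overwhelming that $H(J,D)\succeq(\theta_J-\zeta)I$ for the whole family. Since $\theta_J\ge\theta$, the vector $h=x'-x$ satisfies

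$$\|y-Ax'\|^2-\|r\|^2=\|Ah\|^2-2\langle v,h\rangle\ge\frac{\#D}2\Big((\theta-\zeta)\beta^2-\frac{\theta^2\alpha^2}{\theta-\zeta}\Big).$$

The last factor is positive by (8). Thus $D$ is empty and $x'=x$, which is conclusion 1.

### B. Large residual: $\|r\|>\varepsilon_1\beta\sqrt N$

We show that a stable procedure returns such a support, satisfying (8), with vanishing probability. Suppose otherwise.

On $\mathcal E$ we have $\kappa\|r\|\le\|v\|\le\alpha\sqrt N\le\|r\|/\varepsilon_1$. So $\alpha\sqrt N/\|r\|$ lies in a fixed compact subset of $(0,\infty)$. Round it up to a power of $1+\gamma$. By the pigeonhole principle, there are constants $b,p>0$ such that, along a subsequence, the output satisfies

$$r\ne0,\qquad\alpha\le\tau,\qquad\beta\ge(1+\gamma)\tau,\qquad\text{where }\tau=b\|r\|/\sqrt N,\tag{9}$$

with probability at least $p$. We call this event *success*.

Choose $\zeta$ so small that

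$$\sqrt\zeta<\kappa^2/2,\qquad(1+\gamma)\sqrt{1-\zeta^3}>1+\gamma/2,\qquad\theta-2\zeta\ge\frac\theta{1+\gamma/2}\ \text{ for all }\theta\ge\rho_0.\tag{10}$$

Then take a small constant $t>0$, put $\eta=t^{3/2}$, and define $\eta_-$ as in Lemma 9. Below, $o_t(1)$ denotes a quantity that tends to zero with $t$, uniformly for large $N$.

*Step 1: a successful chain.* Let $Z^{(0)},\dots,Z^{(T)}$ be the stationary Markov chain whose transition is (2) with time $t_N$. Here $T$ is even and $Tt_N\in[1,2]$, so $T=o(N)$. Run the procedure on each instance with a common seed, and call $\omega_n$ the outputs. Let $\mathcal C$ be the event that all runs succeed and that consecutive outputs are within distance $\eta_-N$. We bound its probability as in [9].

Given the seed, multiply the transition kernel by the indicator that both runs succeed and are within that distance. This defines a self-adjoint operator $\mathcal K$. The original transition operator is positive semidefinite and fixes constants, so two consecutive runs both succeed with probability at least $p^2$. By stability, $\mathbb E\langle1,\mathcal K1\rangle\ge p^2/2$ for large $N$. The spectral theorem and Jensen's inequality give

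$$\mathbb P(\mathcal C)=\mathbb E\langle1,\mathcal K^T1\rangle\ge(p^2/2)^T=e^{-o(N)}.\tag{11}$$

We will show that $\mathbb P(\mathcal C)$ is exponentially small. In doing so, we may assume polynomially many overwhelming events. In particular, we assume that every instance satisfies $\mathcal E$ and Lemma 8(2).

*Step 2: fresh noise is spread over the coordinates.* Fix $n<n'$ with $(n'-n)t_N\le t$, and suppose that run $n$ does not abstain. Unprimed symbols refer to instance $n$ and to $\omega=\omega_n$. The data of instance $n'$ are $(A',y')$, and tildes refer to $(A',y',\omega)$.

We have $Z'-Z=sG+O(t)$ in operator norm, where $s\le\sqrt{2t}$ and $G$ is independent of $(Z,\omega)$. We may assume that $\|G\|\le C$. Let $e=(x^*-x,\sigma)$. Then $\|e\|\le C\|r\|$ by (4), and $y'-y-\Delta x=(Z'-Z)e$. Lemma 7 gives

$$\|\tilde x-x\|+\|\tilde r-r\|\le C\sqrt t\,\|r\|.\tag{12}$$

Moreover,

$$A(\tilde x-x)+(\tilde r-r)=(Z'-Z)e-\Delta(\tilde x-x),$$

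$$A_\omega^T(\tilde r-r)=-\Delta_\omega^T\tilde r,\qquad\tilde v-v=A^T(\tilde r-r)+\Delta^T\tilde r.$$

The system $A_\omega\chi+w=f$, $A_\omega^Tw=q$ has the unique solution

$$\chi=A_\omega^+f-(A_\omega^TA_\omega)^{-1}q,\qquad w=P_\omega^\perp f+(A_\omega^+)^Tq.$$

By (4) and (5), the linear map $(f,q)\mapsto(\chi,A^Tw)$ has norm at most $C$. Using (12), we deduce that $\tilde u-u$ is the image of $(sGe,sG^Tr)$ under a linear map of norm at most $C$ determined by $(A,\omega)$, plus a remainder of norm at most $Ct\|r\|$.

Conditionally on $(Z,\omega)$, the first term is a centered Gaussian vector with covariance at most $Ct\|r\|^2I/N$. Apply a chi-square tail bound, and a union bound over the at most $(eN/d)^d$ sets of each size $d$. It is then overwhelming that every $D$ of size $d\ge\eta_-N$ satisfies

$$\|(\tilde u-u)_D\|^2\le C\Big(t\log\frac{e}{\eta_-}+\frac{t^2}{\eta_-}\Big)\frac{d\|r\|^2}N=o_t(1)\,\tau^2d.\tag{13}$$

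Here we used that $\eta_-$ is a fixed multiple of $t^{3/2}$. We assume (12) and (13) for all such pairs $n,n'$.

*Step 3: the support hardly moves.* We claim that, on $\mathcal C$, the output cannot travel a distance $\eta N$ within time $t$. Otherwise, Lemma 9 gives a pair $n<n'$ as above, the output $\omega'=\omega_{n'}$, and sets $E\subset D=\omega\triangle\omega'$. Let $x',r',v',\tau'$ be associated with $(A',y',\omega')$, and put $h=x'-\tilde x$. Since $A'h=\tilde r-r'$,

$$\|A'h\|^2=\langle\tilde v-v',h\rangle=\langle w,h\rangle,\tag{14}$$

where $w$ equals $\tilde v$ on $\omega'\setminus\omega$, equals $-v'$ on $\omega\setminus\omega'$, and vanishes elsewhere.

By (4), (9), (13) and (14),

$$\|\tilde r-r'\|\le\|w\|/\kappa\le C(\tau+\tau')\sqrt d=o_t(1)(\|r\|+\|r'\|).$$

With (12), this gives $\tau'=(1+o_t(1))\tau$. Also $\theta_{\omega'}=\theta+o_t(1)$. The vector $h$ equals $x'$ on $\omega'\setminus\omega$ and $-\tilde x$ on $\omega\setminus\omega'$. Hence (9), (10) and (13) yield

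$$\|w_E\|\le(\theta+o_t(1))\tau\sqrt d,\qquad\|w_{D\setminus E}\|\le(\zeta^{3/2}+o_t(1))\tau\sqrt d,\qquad\|h_E\|\ge(1+\gamma/2)\tau\sqrt d.$$

Inserting these bounds in (14), we get

$$\|A'h\|^2\le\frac\theta{1+\gamma/2}\|h_E\|^2+(\zeta^{3/2}+o_t(1))\|h\|^2.$$

On the other hand, $\|A'h\|\ge(1-C\sqrt t)\|Ah\|$ by (4). So (7) gives

$$\|A'h\|^2\ge(\theta-2\zeta)\|h_E\|^2+(\zeta\kappa^2-o_t(1))\|h\|^2.$$

Since $h\ne0$, these two bounds contradict (10) for small $t$. The claim follows.

The chain splits into at most $3/t$ blocks of duration at most $t$. Therefore, on $\mathcal C$,

$$\#(\omega_0\triangle\omega_T)\le3\sqrt t\,N.\tag{15}$$

*Step 4: the support must move.* Condition on $Z^{(0)}$ and on the seed. Then $Z^{(T)}$ is a known matrix plus $sG$, with $s\ge1/2$. Fix $\omega'\in\Omega$. Let $e_0\in\mathbb R^{N+1}$ be a unit vector vanishing on $\omega'$, of which $(x^*-x^*_{\omega'},\sigma)$ is a multiple.

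Condition further on $G_{\omega'}$ and $Ge_0$. This determines the residual $r'$ of $\omega'$ at time $T$. Outside $\omega'$, the vector $v'$ is distributed as a known vector plus

$$\frac{s\|r'\|}{\sqrt M}\big(\xi-\langle e_0,\xi\rangle e_0\big),$$

with $\xi$ standard Gaussian.

At least $\rho_0N/2$ indices $j\le N$ outside $\omega'$ have $|(e_0)_j|\le\sqrt{2/(\rho_0N)}$. It is overwhelming that $|\langle e_0,\xi\rangle|\le\sqrt N$. In that case, (9) forces each of these independent variables $\xi_j$ into a prescribed interval of length $C(1+b)$. Thus $\omega'$ satisfies (9) at time $T$ with probability at most $e^{-c_bN}$, where $c_b>0$ does not depend on $t$.

Only $e^{o_t(1)N}$ supports are within distance $3\sqrt tN$ of $\omega_0$. For small $t$, it is overwhelming that none of them satisfies (9) at time $T$. With (15), this makes $\mathbb P(\mathcal C)$ exponentially small, contradicting (11). ∎

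## VI. Proofs of Theorem 4 and Proposition 5

### A. Proof of Theorem 4

We may assume that $\gamma$ is small and, after rescaling $y$, that $\sigma^2=N$. Put $\theta=1-k/M$ and $R(\omega)=\|r^\omega\|^2$. On $\mathcal E$, every $\omega\in\Omega'$ satisfies

$$R(\omega)+\|u^\omega\|^2\le CN,\qquad|\langle m,r^\omega\rangle|\le C,\qquad\alpha_\omega\ge c.\tag{16}$$

The procedure exchanges indices, as in classical local search for (1) (see [8]). A parallel stage does almost all of the work in a stable way. A sequential stage then changes only $o(N)$ indices.

We first record the effect of an exchange. Let $\omega,\omega'$ have size $k$, and let $D\supset\omega\triangle\omega'$ have size at most $\rho_0M/2$. Put $J=\omega\setminus D$, $F=\omega\cap D$, $H=H(J,D)$ and $f=A_D^Tr^J$. Block elimination gives

$$x_F^\omega=H_{FF}^{-1}f_F,\qquad v_D^\omega=f-H_{DF}x_F^\omega,\qquad R(\omega)=R(J)-f_F^TH_{FF}^{-1}f_F.\tag{17}$$

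The same formulas hold for $\omega'$, with $F=\omega'\cap D$. If $\|H-\theta I\|\le\zeta$ with $\zeta$ small, both $u_D^\omega$ and $u_D^{\omega'}$ equal $f/\theta+O(\zeta\|f\|)$. Writing $u=u^\omega$, we then have

$$\begin{aligned}\|u_D^{\omega'}-u_D\|&\le C\zeta\|u_D\|,\\ R(\omega)-R(\omega')&=\theta\big(\|u_{\omega'\setminus\omega}\|^2-\|u_{\omega\setminus\omega'}\|^2\big)+O(\zeta\|u_D\|^2).\end{aligned}\tag{18}$$

*The parallel stage.* Fix a small $\zeta$, take $\eta_\zeta,K$ from Lemma 8, and set $\mu=\zeta\eta_\zeta/(4K)$ and $T=\lceil1/(\mu\zeta)\rceil$. Start from $\omega_0=\{1,\dots,k\}$. In round $n$, draw $\lfloor\mu N\rfloor$ disjoint ordered pairs $(i,j)$ uniformly at random, each with an independent threshold uniform on $[0,\zeta]$. To obtain $\omega_{n+1}$, exchange all the pairs for which $i\in\omega_n$, $j\notin\omega_n$, and $|u_j^{\omega_n}|-|u_i^{\omega_n}|$ exceeds the threshold.

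*Step 1: this stage is insensitive to perturbations.* Let $t_N=N^{-1/2}$. Let $Z^{[D]}$ be obtained from $Z$ by replacing the columns in $D\subset\{1,\dots,N\}$ with those of a single independent copy $Z''$. Given $d_N=o(N)$, call *neighbours* the instances $Z^{t_N}$ and $Z^{[D]}$, $\#D\le d_N$. There are $e^{o(N)}$ of them, so it is overwhelming that all satisfy $\mathcal E$. Run the stage on each with the same seed. We claim that, for each $n\le T$ and every $d_N=o(N)$,

$$\max_{\text{neighbours}}\#(\omega_n\triangle\omega_n')=o_P(N),\tag{19}$$

$$\max_{\#D\le d_N}\|u_D^{\omega_n}\|=o_P(\sqrt N).\tag{20}$$

Statement (19) is trivial for $n=0$. Assume it at round $n$. For some $d'_N=o(N)$, with probability tending to one, each set $\omega_n\setminus D$ is within distance $d_N'$ of the iterate $\omega_n^{[D]}$ computed from $Z^{[D]}$. This iterate is independent of $Z_D$.

There are $e^{o(N)}$ pairs $(D,J)$ with $J$ disjoint from $D$ and within that distance of $\omega_n^{[D]}$. For each, $Z_D^Tr^J$ is conditionally $\mathcal N(0,\|r^J\|^2I/M)$. A union bound and (16) give $\|A_D^Tr^J\|=o_P(\sqrt N)$ uniformly. Now (17) proves (20) at round $n$.

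Next, Lemma 7 shows that the vectors $u$ and $u'$ of the two runs satisfy $\|u'-u\|=o_P(\sqrt N)$, uniformly over the neighbours. Indeed, the term $\|u_{\omega_n\triangle\omega_n'}\|$ is controlled by (19) and (20). For $Z^{t_N}$, the other terms are $O_P(\sqrt{t_NN})$. For $Z^{[D]}$, they are at most

$$C\|u_D\|+\|Z_D''^Tr\|+C\sqrt{\#D},$$

and $Z''$ is independent of $r$.

Let $\nu>0$. A pair can be treated differently in the two runs only in three cases: it meets $\omega_n\triangle\omega_n'$; it contains an index with $|u_l-u_l'|>\nu$; or its threshold is within $2\nu$ of $|u_j|-|u_i|$. The first two cases concern $o_P(N)$ pairs. The third does not depend on the neighbour, and concerns at most $4\nu N/\zeta$ pairs in expectation. Since $\nu$ is arbitrary, (19) holds at round $n+1$. The claim follows by induction.

The same independence gives one more property. Fix $\zeta_*$ small in terms of $\gamma$. Apply Lemma 8(1) to all $D$ with $\#D\le3$ and all $J$ disjoint from $D$ within distance $2\eta_*N$ of $\omega_n^{[D]}$. A union bound succeeds for some $\eta_*>0$ that does not depend on $\zeta$. By (19), with probability tending to one,

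$$\|H(\omega\setminus D,D)-\theta I\|\le\zeta_*\quad\text{if }\#D\le3,\ \#\omega=k,\ \#(\omega\triangle\omega_n)\le\eta_*N\text{ for some }n\le T.\tag{21}$$

*Step 2: this stage reaches a nearly stationary support.* Let

$$V(\omega)=\frac1{N^2}\sum_{i\in\omega,\,j\notin\omega}\big(|u_j^\omega|-|u_i^\omega|\big)_+^2.$$

Work on $\mathcal E$ and on the event of Lemma 8(2), and condition on $(Z,\omega_n)$. The set $E$ of indices drawn in round $n$ can be viewed as one of $\lceil K/\zeta\rceil$ exchangeable disjoint sets, of total size at most $\eta_\zeta N$. It is therefore regular with probability at least $1-\zeta$.

Let $\Gamma\in[0,\|u_E\|^2]$ be the sum of $u_j^2-u_i^2$ over the exchanged pairs. If $E$ is regular, we use (18). In any case, (17) gives $R(\omega_{n+1})\le R(\omega_n\setminus E)\le R(\omega_n)+C\|u_E\|^2$. Hence

$$R(\omega_n)-R(\omega_{n+1})\ge\theta\Gamma-C\big(\zeta+\mathbb 1_{\{E\text{ not regular}\}}\big)\|u_E\|^2.$$

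The conditional moments satisfy

$$\mathbb E\Gamma\ge\lfloor\mu N\rfloor(V(\omega_n)-\zeta^2),\qquad\mathbb E\|u_E\|^4\le C\mu^2N^2+CN\|u\|_\infty^2.$$

By (16) and (20), $\|u\|_\infty^2/N$ is bounded and tends to zero in probability. Apply the Cauchy–Schwarz inequality, sum over $n<T$, and use $0\le R\le CN$. With expectations restricted to the two events above, we obtain

$$\frac1T\sum_{n<T}\mathbb EV(\omega_n)\le C\sqrt\zeta+o(1).$$

Let $\omega^\circ$ be $\omega_n$ for an index $n<T$ drawn uniformly as part of the seed. All these statements hold for each fixed $\zeta$. By a diagonal argument, we may let $\zeta\to0$ so slowly that $T\le N$, that $\omega^\circ$ is stable, that (21) holds with probability tending to one, and that $V(\omega^\circ)=o_P(1)$.

*Step 3: the sequential stage.* Start from $\omega^\circ$. While $\beta_\omega<(1-\gamma)\alpha_\omega$, exchange the two indices that attain $\beta_\omega$ and $\alpha_\omega$. Abstain if $N^2$ exchanges do not suffice. By (16), (18) and (21), each exchange made within distance $\eta_*N$ of $\omega^\circ$ lowers $R$ by at least $c\gamma$.

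We claim that this sequence stays within distance $o_P(N)$ of $\omega^\circ$. Let $\zeta$ now denote a new constant, small compared with $\gamma$, and fix $0<\eta\le\min(\eta_\zeta,\eta_*)/4$. If the sequence reaches distance $\eta N$, Lemma 9 provides $\omega',D,E,d$. At least $d/2$ exchanges were needed to reach $\omega'$, so

$$R(\omega')-R(\omega^\circ)\le-c\gamma d/2.\tag{22}$$

Let $u=u^{\omega^\circ}$, and let $\tau$ be the $\lceil\zeta^3\eta_-N\rceil$-th smallest value of $|u_i|$ on $\omega^\circ$. Then $\tau\le C$ by (16). At most $\zeta^3d$ of these values are below $\tau$, and

$$\sum_{j\notin\omega^\circ}(|u_j|-\tau)_+^2\le\frac{NV(\omega^\circ)}{\zeta^3\eta_-}=o_P(N).$$

For $h=x^{\omega'}-x^{\omega^\circ}$, we have $R(\omega')-R(\omega^\circ)=\|Ah\|^2-2\langle v^{\omega^\circ},h\rangle$. Using (7) and completing squares, we bound this from below by

$$(\theta-2\zeta)\|u_{E\cap\omega^\circ}\|^2-\frac{\theta^2}{\theta-2\zeta}\|u_{E\setminus\omega^\circ}\|^2-\frac{\|u_{D\setminus(E\cup\omega^\circ)}\|^2}{\zeta\kappa^2}.$$

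The first squared norm is at least $\tau^2(1/2-2\zeta^3)d$. The second is at most $\tau^2d/2+o_P(N)$, and the third is at most $\tau^2\zeta^3d+o_P(N)$. Hence $R(\omega')-R(\omega^\circ)\ge-C\zeta d-o_P(N)$. Since $d\ge\eta_-N$, this contradicts (22) with probability tending to one, and proves the claim.

The stage therefore stops after $O(N/\gamma)$ exchanges, at a support $\omega^1$ with $\beta\ge(1-\gamma)\alpha$. This support is stable, because it is within distance $o_P(N)$ of $\omega^\circ$.

*Step 4: ensuring non-optimality.* By Corollary 3 and (3), $\omega^1$ also satisfies $\beta\le(1+\gamma)\alpha$ with probability tending to one. Exchange its two extreme indices $i,j$ once more, and call the result $\omega^2$. For every $l$, (18) and (21) with $D=\{i,j,l\}$ give

$$|u_l^{\omega^2}-u_l^{\omega^1}|\le C\zeta_*\big(\alpha_{\omega^1}+|u_l^{\omega^1}|\big).$$

Thus both supports satisfy $\beta\ge(1-3\gamma)\alpha$. Their residual norms differ almost surely. Return the one with the larger residual, which cannot solve (1). This procedure is stable and uses polynomially many least-squares solves. By (3), the lifetime of its output is at least $(1-7\gamma)L_c(k)$ with probability tending to one. Replacing $\gamma$ by $\gamma/7$ finishes the proof. ∎

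### B. Proof of Proposition 5

Take $\sigma=1$, fix $\omega$ of size $k$, and let $W=A_\omega^TA_\omega$. Given $W$, the nonzero part $x$ of the fit is $\mathcal N(0,W^{-1}/M)$, and $M\|r\|^2$ is an independent $\chi^2_{M-k}$ variable. Multiplying the densities of $W$ and of $x$ given $W$ shows two things. The density of $x$ is proportional to $(1+\|x\|^2)^{-(M+1)/2}$. Given $x$, the matrix $W$ is Wishart with $M+1$ degrees of freedom and scale $(I+xx^T)^{-1}/M$. Hence we may write

$$u_i=\frac{\xi_i}{\chi_{M-k+1}}\quad(i\in\omega),\qquad u_j=\frac{\xi_j\,\chi_{M-k}}{\theta M}\quad(j\notin\omega),$$

where the standard Gaussian variables $\xi_l$ and the two chi variables are independent.

Define $q$ by $\mathbb P(|\xi_1|>q)=k/N$, and let $s>0$ be small. Consider the event on which

- both chi variables lie between $(1-2s)\sqrt{\theta M}$ and $(1-s)\sqrt{\theta M}$;
- $(1-s)q\le|\xi_i|\le\log N$ for $i\in\omega$, and $|\xi_j|\le q$ for $j\notin\omega$.

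On this event, $\beta/\alpha\ge1/(1-s)$. Its probability is at least

$$e^{-Cs^2N-o(N)}(1+cs)^k\Big(\frac kN\Big)^k\Big(1-\frac kN\Big)^{N-k}.$$

By Stirling's formula, this exceeds $e^{c'N}/\binom Nk$ for some $c'>0$ when $s$ is small.

On the same event, $\|x\|_\infty=o(1)$. By the conditional law of $W$, the columns in $\omega$ then have norms $1+o(1)$ with conditional probability tending to one. So do the other columns, whose components along $r$ are $o(1)$ and whose components orthogonal to $r$ are unconditioned. Thus $L(\omega)\ge(1+s)L_c(k)$ with conditional probability tending to one. Summing over $\omega$ proves the proposition. ∎
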